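# COMMUNICATE, ADAPT, AND DRIFT: A TIGHT WORST-CASE BIAS FOR DAG-ADAM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

DAG-Adam is a decentralized adaptive method that adds a consensus term of weight $\nu$ to each local gradient before the adaptive step. Its fixed points approach the solution as the learning rate $\gamma$ tends to zero. We show that its iterates need not. Fix any $\beta_1\in(0,1)$, take $\beta_2$ close enough to one, and let Adam's offset $\epsilon$ be small enough relative to $\nu$. Then three fully connected nodes with the same scalar quadratic loss and exact gradients have a run that starts next to the minimizer and ends up with gradients of order $\nu\sqrt{1-\beta_2}$ forever. Such a run exists for every small constant learning rate, and for slowly decaying ones. For constant learning rates, we prove a matching upper bound on every fixed connected network, for smooth non-convex losses that are bounded below and have bounded gradients. With two nodes and $\beta_2$ close to one, the bias is zero. The lower bound uses specially chosen initial points, and its constants are not explicit.

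## 1 INTRODUCTION

Decentralized training replaces global averaging by exchanges between neighbors. Combining it with Adam (Kingma & Ba, 2015) is delicate, because each node builds its own preconditioner. The paper *Communicate Then Adapt*, cited below as [CTA], shows that mismatched preconditioners displace the fixed points of earlier methods on heterogeneous data. Its remedy, DAG-Adam, passes the consensus term through the preconditioner together with the gradient.

For strongly convex problems with exact gradients, Proposition 3 of [CTA] gives a limiting squared error of $O(\gamma^2G^2/((1-\rho)^2\nu^2))$. Here $G$ bounds the gradients and $1-\rho$ is the spectral gap. The bound improves as $\nu$ grows, and with $\nu=1$ it is smaller by a factor $\epsilon^2$ than the bound for the gradient-tracking method GT-DAdam. However, its derivation presumes that the iterates converge. The convergence theorem of [CTA] needs $\nu<\epsilon/2$, while its experiments use $\nu\ge10^{-4}$, far above Adam's customary $\epsilon=10^{-8}$.

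This paper asks how much of the guarantee can be extended to $\nu\gg\epsilon$. One might expect the nodes to oscillate within $O(\gamma)$ of the fixed point. We show that the oscillations can instead carry the whole network uphill. Our contributions are as follows.

- We construct runs on three nodes whose gradient stays of order $\nu\sqrt{1-\beta_2}$ as $\gamma\to0$. They use no noise and no heterogeneity. They exist for every $\beta_1\in(0,1)$ once $1-\beta_2$ and $\epsilon/\nu$ are small enough.
- For the same momentum parameters, we show that the requirement $\nu=O(\epsilon)$ cannot be dropped. When $\nu/\epsilon$ exceeds a constant depending only on $\beta_1$, DAG-Adam can diverge to infinity on a smooth convex loss. Moreover, no choice of $\nu$ delivers the factor $\epsilon^2$ above in the worst case.
- We prove that the order $\nu\sqrt{1-\beta_2}$ is exact. For $\epsilon\le\nu$ it bounds the time-averaged gradient of every full-batch run as $\gamma\to0$, on any fixed network. For two nodes and $\beta_2$ close to one this limit is zero, so the example has the fewest possible nodes.

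**Related work on decentralized optimization.** DAG-Adam builds on the interpretation of decentralized gradient descent as a penalty method (Yuan et al., 2016). Chen et al. (2023) gave an example on which DAdam (Nazari et al., 2019) fails, and Propositions 1 and 2 of [CTA] quantify such failures. Those lower bounds rely on heterogeneous data, and DAG-Adam was designed to escape them. We know of no earlier non-vanishing lower bound for full-batch DAG-Adam.

**Related work on adaptive gradient methods.** The counterexamples of Reddi et al. (2018), Dereich et al. (2025) and Heilman & Mohanty (2026) feed Adam an asymmetric stream of losses. In our example the loss never changes, and the network creates the asymmetry. Toint (2023) makes deterministic Adam diverge on a non-convex function fitted to the step size. Our losses are convex and independent of $\gamma$.

Full-batch Adam is known to cycle (Bock & Weiß, 2019), to spike (Ma et al., 2022; Bai et al., 2025), and to operate near its stability threshold (Cohen et al., 2022). Two recent works are closest to ours. Fong & Yang (2026) find rank-one trajectories that keep contracting beyond this threshold, and our runs pass through such a phase. Loh et al. (2026) prove that RMSProp on a fixed positive definite quadratic is trapped within $O(\gamma)$ of the minimizer. The consensus penalty has curvature of order $\nu/\gamma$, so bounds of that type do not give a vanishing error here. Our construction links infinitely many spikes so that each one moves the network in the same direction.

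## 2 COMMUNICATE-THEN-ADAPT STRUCTURE AND ITS LIMITATION

**Problem.** A network of $n$ nodes minimizes $f=\frac1n\sum_{i=1}^nf_i$ over $\mathbb R^d$. Node $i$ evaluates $\nabla f_i$ exactly and weights the model of node $j$ by $w_{ij}\ge0$. We write $W=[w_{ij}]$ and $\bar x=\frac1n\sum_ix_i$.

**Algorithm.** Starting from zero buffers and arbitrary $x_i^{(0)}$, DAG-Adam iterates

$$\hat g_i^{(t)}=\nabla f_i(x_i^{(t)})+\frac{\nu}{\gamma_t}\Big(x_i^{(t)}-\sum_jw_{ij}x_j^{(t)}\Big),\tag{1}$$

$$m_i^{(t)}=\beta_1m_i^{(t-1)}+(1-\beta_1)\hat g_i^{(t)},\qquad v_i^{(t)}=\beta_2v_i^{(t-1)}+(1-\beta_2)\hat g_i^{(t)}\odot\hat g_i^{(t)},\tag{2}$$

$$x_i^{(t+1)}=x_i^{(t)}-\gamma_t\frac{m_i^{(t)}}{\sqrt{v_i^{(t)}}+\epsilon}.\tag{3}$$

Here $\epsilon,\nu>0$. The learning rate is a constant $\gamma$ unless stated otherwise.

**Assumptions.** The upper bound uses the following conditions.

**A.1** [SMOOTHNESS] Every $\nabla f_i$ is $L$-Lipschitz, and $f$ is bounded below.

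**A.2** [WEIGHT MATRIX] $W$ is symmetric and doubly stochastic, with $\|W-\frac1n\mathbb 1\mathbb 1^T\|_2\le\rho<1$.

**A.3** [BOUNDED GRADIENT] $\|\nabla f_i(x)\|_\infty\le G$ for all $i$ and $x$.

### 2.1 A BIAS WITHOUT NOISE OR HETEROGENEITY

In this subsection $n=3$, $d=1$ and $W=\frac13\mathbb 1\mathbb 1^T$. Proofs are in Appendix B.

**Theorem 1** *For each $\beta_1\in(0,1)$ there are $c_\star,\beta_\star\in(0,1)$, and for each $\beta_2\in(\beta_\star,1)$ there is $\delta\in(0,c_\star]$, with the following property. Let $f_1=f_2=f_3=f$ be any convex $L$-smooth function with a minimizer $x^\star$, and put $G=\sup|f'|\le\infty$. Suppose that*

$$\epsilon\le c_\star\nu,\qquad\epsilon\min\{G,\nu\}\le\delta\nu^2,\qquad\gamma_0L\le\delta\nu,\qquad1\le\frac{\gamma_t}{\gamma_{t+1}}\le1+\delta,\qquad\sum_t\gamma_t=\infty .$$

*Then there is an initialization with $\bar x^{(0)}=x^\star$ and $|x_i^{(0)}-x^\star|\le\gamma_0\epsilon/(\nu\sqrt{1-\beta_2})$ for which*

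$$\liminf_{t\to\infty}f'(\bar x^{(t)})\ge c_\star\nu\sqrt{1-\beta_2}\qquad\text{or}\qquad\bar x^{(t)}\to+\infty.\tag{4}$$

*Along this run, $|f'(x_i^{(t)})|\le\nu$ for all $i$ and $t$.*

Both conditions on $\epsilon$ hold when $\epsilon\le\delta\nu$. The next two propositions use the same $\beta_1,\beta_2,c_\star,\delta$.

**Proposition 1** *(a) Let $f_i(x)=\frac\mu2x^2$ with $\mu>0$, $\epsilon\le\delta\nu$ and $\gamma\mu\le\delta\nu$. Then some run satisfies*

$$\liminf_{t\to\infty}\sum_{i=1}^3|x_i^{(t)}-x^\star|^2\ge\frac{3c_\star^2\nu^2(1-\beta_2)}{\mu^2}.\tag{5}$$

*(b) For the same parameters, there are $c_i$ with $\sum_ic_i=0$ and $|c_i|\le\epsilon/\sqrt{1-\beta_2}$ such that (5) holds for $f_i(x)=\frac\mu2x^2+c_ix$ when every node starts exactly at $x^\star=0$.*

*(c) Assume only $\epsilon\le c_\star\nu$. Let $f_i(x)=G\sqrt{1+x^2}$ with $G=\nu\min\{\delta,\frac12c_\star\sqrt{1-\beta_2}\}$. For every $\gamma\le1$, some run has $\bar x^{(t)}\to+\infty$.*

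The right side of (5) is independent of $\gamma$. Proposition 3 of [CTA] therefore describes fixed points only and cannot be extended to all runs. A strongly convex function never satisfies A.3 globally, but in (a) the gradient bound holds along the run. The example in (c) satisfies A.1–A.3 globally.

**Influence of $\nu$.** A small $\nu$ gives a poor fixed point, and a large $\nu$ permits drift. Let $\mathcal E(\gamma,\nu)$ be the supremum of the left side of (5) over all initializations and all losses $f_i(x)=\frac\mu2x^2+c_ix$ with $\sum_ic_i=0$ and $|c_i|\le G$.

**Proposition 2** *If $\gamma\mu\le\epsilon$, then for every $\nu>0$,*

$$\mathcal E(\gamma,\nu)\ge\min\Big\{\frac{\delta^2}{2}\cdot\frac{\gamma^2G^2}{\epsilon^2},\ \ c_\star\sqrt{1-\beta_2}\cdot\frac{\gamma G}{\mu}\Big\}.$$

For fixed momentum parameters and small $\gamma$, this has order $\gamma^2G^2/\epsilon^2$. That is the order [CTA] derives for the fixed point of GT-DAdam.

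### 2.2 HOW THE NETWORK MOVES UPHILL

We describe the construction informally. Measure distances in units of $(1-\beta_1)\gamma/\sqrt{1-\beta_2}$. A node with almost empty buffers can jump any distance below one in response to a tiny input.

Suppose the nodes nearly agree and their buffers have decayed. A tiny disagreement can then make them jump by $(-s,s,3s)$. The two outer nodes now oscillate symmetrically around the middle one, which barely moves. Their buffers fill, the oscillation dies out, and the nodes agree again at a point shifted by $s$. The buffers then decay for about $1/(1-\beta_2)$ iterations, and the process repeats with the roles permuted.

While the network waits, the gradient pulls it back by about $|f'|/(\nu\sqrt{1-\beta_2})$ units. The jumps therefore win until $|f'|$ has order $\nu\sqrt{1-\beta_2}$.

The main difficulty is that consensus is unstable during much of the wait. Momentum makes the remaining disagreement rotate, so a suitable $s$ leaves it aligned with the contracting direction. A topological argument makes all these choices at once.

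## 3 A MATCHING UPPER BOUND

**Limiting bias.** For a given problem and network, define

$$\mathcal B=\limsup_{\gamma\to0}\ \sup_{x^{(0)}}\ \limsup_{T\to\infty}\ \frac1T\sum_{t<T}\|\nabla f(\bar x^{(t)})\|_1 .$$

This definition does not presume that the iterates converge. The following theorem is proved in Appendix C.

**Theorem 2** *Assume A.1–A.3, $\beta_1\in[0,1)$, $\frac{1+\beta_1}2\le\beta_2<1$ and $0<\epsilon\le\nu$. There is a constant $C$, depending only on $\beta_1$ and $W$, such that*

$$\mathcal B\le C\,d\,\nu\sqrt{1-\beta_2}.$$

*If $n=2$ and $1-\beta_2\le1/C$, then $\mathcal B=0$.*

**Remark 1** *Apply Theorem 1 to each coordinate of $f_i(x)=\nu\sum_{k=1}^d\sqrt{1+x_k^2}$. Either alternative in (4) gives $\mathcal B\ge c_\star d\nu\sqrt{1-\beta_2}$. Hence, on the three-node network with $\beta_1>0$, $\beta_2>\beta_\star$ and $\epsilon\le\delta\nu$, the worst-case bias under A.1–A.3 is $\Theta(d\nu\sqrt{1-\beta_2})$. The constants depend only on $\beta_1$.*

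**Remark 2** *Theorem 1 does not conflict with Theorem 1 of [CTA], which assumes $\nu<\epsilon/2$. It does not assert that a random initialization drifts. We have not computed $\beta_\star$ or $\delta$, so it makes no claim about particular values such as $(\beta_1,\beta_2)=(0.9,0.999)$.*

## 4 CONCLUSION AND FUTURE WORKS

Passing the consensus term through Adam corrects the fixed points, but it lets disagreement move the average model. In the regime of Remark 1, the resulting worst-case bias has exact order $\nu\sqrt{1-\beta_2}$ per coordinate. It remains open whether the lower bound holds for $\beta_1=0$, and how large the error is for typical initial points.

## REFERENCES

[CTA] Communicate then adapt: An effective decentralized adaptive method for deep training. Manuscript.

Z. Bai et al. Adaptive preconditioners trigger loss spikes in Adam. arXiv:2506.04805, 2025.

S. Bock and M. Weiß. Non-convergence and limit cycles in the Adam optimizer. ICANN, 2019.

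X. Chen, B. Karimi, W. Zhao, and P. Li. On the convergence of decentralized adaptive gradient methods. PMLR 189, 2023.

J. Cohen et al. Adaptive gradient methods at the edge of stability. arXiv:2207.14484, 2022.

A. Défossez, L. Bottou, F. Bach, and N. Usunier. A simple convergence proof of Adam and Adagrad. TMLR, 2022.

S. Dereich, T. Do, A. Jentzen, and P. von Wurstemberger. Adam symmetry theorem. arXiv:2511.06675, 2025.

Y. Fong and H. Yang. Adam at the edge of stability. arXiv:2608.20638, 2026.

S. Heilman and S. Mohanty. On the convergence of Adam, revisited. arXiv:2607.03519, 2026.

A. Katok and B. Hasselblatt. *Introduction to the Modern Theory of Dynamical Systems*. Cambridge, 1995.

D. Kingma and J. Ba. Adam: A method for stochastic optimization. ICLR, 2015.

W. Kulpa. The Poincaré–Miranda theorem. Amer. Math. Monthly 104, 1997.

K. Loh, J. Mireles James, M. Tao, and Z. Xu. The dynamics of RMSProp beyond the stability threshold. arXiv:2610.30078, 2026.

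C. Ma, L. Wu, and W. E. A qualitative study of the dynamic behavior for adaptive gradient algorithms. MSML, 2022.

P. Nazari, D. Tarzanagh, and G. Michailidis. DAdam. arXiv:1901.09109, 2019.

S. Reddi, S. Kale, and S. Kumar. On the convergence of Adam and beyond. ICLR, 2018.

Ph. Toint. Divergence of the ADAM algorithm with fixed-stepsize: a (very) simple example. Preprint, 2023.

K. Yuan, Q. Ling, and W. Yin. On the convergence of decentralized gradient descent. SIAM J. Optim. 26, 2016.

P. Zgliczyński and M. Gidea. Covering relations for multidimensional dynamical systems. J. Differential Equations 202, 2004.

## A NOTATIONS AND PRELIMINARIES

**Notations.** Put $\beta=\beta_1$, $\alpha=1-\beta_2$, $q=\sqrt{\beta_2}$, $\ell=\log(1/q)$ and $A=I-W$. We always assume $\beta_2\ge(1+\beta_1)/2$. Then $\beta/q\le\sqrt\beta$ and $\alpha/2\le1-q\le\ell\le\alpha$.

We treat one coordinate at a time, so vectors are indexed by nodes. Products, quotients and roots act entrywise, and a bar denotes the average over nodes.

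**Algorithm reformulation.** Define

$$g_t=\frac{\sqrt\alpha\,\hat g^{(t)}}{(1-\beta)\nu},\qquad p_t=\frac{\sqrt\alpha\,m^{(t)}}{(1-\beta)^2\nu},\qquad h_t=\frac{\sqrt{v^{(t)}}}{(1-\beta)\nu},\qquad e=\frac{\epsilon}{(1-\beta)\nu}.$$

Then (1)–(3) become

$$p_t=\beta p_{t-1}+g_t,\quad h_t=\sqrt{q^2h_{t-1}^2+g_t^2},\quad u_t=\frac{p_t}{h_t+e},\quad x^{(t+1)}=x^{(t)}-\frac{(1-\beta)\gamma_t}{\sqrt\alpha}u_t,\tag{6}$$

$$g_{t+1}=g_t-Au_t+\xi_t.\tag{7}$$

With $\nabla\mathbf f$ denoting the vector of local derivatives, the last term is

$$\xi_t=\frac{\sqrt\alpha}{(1-\beta)\nu}\Big[\nabla\mathbf f(x^{(t+1)})-\nabla\mathbf f(x^{(t)})+\Big(\frac\nu{\gamma_{t+1}}-\frac\nu{\gamma_t}\Big)Ax^{(t+1)}\Big].\tag{8}$$

We call $u_t$ the velocity. We also set

$$b_t=\bar g_t,\quad D_t=h_t+e,\quad S_t=\mathbb 1^TD_t,\quad\lambda_t=D_t/S_t,\quad P_t=\mathbb 1^Tp_t,\quad Y_t=D_tu_t^2 .$$

**Basic inequalities.** For any input sequence $g_t$, recursion (6) gives

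$$|g_t|\le h_t,\quad|p_t|\le\frac{h_t}{\sqrt{1-\beta}},\quad D_t\ge qD_{t-1},\quad P_t=\beta P_{t-1}+nb_t,\quad\lambda_t^Tu_t=\frac{P_t}{S_t}.\tag{9}$$

The second bound is Cauchy–Schwarz. Since $g_t=p_t-\beta p_{t-1}$ and $\beta|p_{t-1}u_t|\le\sqrt{\beta Y_{t-1}Y_t}$, we also have

$$g_tu_t\ge\frac{Y_t-Y_{t-1}}2+\frac{1-\sqrt\beta}2(Y_t+Y_{t-1}),\qquad\frac{g_t^2}{D_t}\le2(Y_t+Y_{t-1}).\tag{10}$$

**Poincaré–Miranda theorem** (Kulpa, 1997). A continuous map from a box in $\mathbb R^m$ to $\mathbb R^m$ has a zero if, for each $i$, its $i$-th component is nonpositive on one $i$-th face and nonnegative on the opposite face.

**Rotation numbers** (Katok & Hasselblatt, 1995, Chapter 11). Let $\Phi$ be an increasing homeomorphism of $\mathbb R$ with $\Phi(\phi+2\pi)=\Phi(\phi)+2\pi$. There is a number $\omega$ with $|\Phi^m(\phi)-\phi-m\omega|\le2\pi$ for all $m$ and $\phi$. It depends continuously on $\Phi$. Modulo $2\pi$ and up to sign, it is invariant under conjugacy of the induced circle map.

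## B PROOF OF THE LOWER BOUND

Here $\beta\in(0,1)$ and $A=I-\frac13\mathbb 1\mathbb 1^T$. The constants $c,C>0$ and those in $O(\cdot)$ depend only on $\beta$. For $u\in\mathbb R^3$, put $u^-=\frac12(u_1-u_2)$ and $u^+=u_3-\frac12(u_1+u_2)$. Then

$$Au=\big(u^--\tfrac13u^+,\ -u^--\tfrac13u^+,\ \tfrac23u^+\big).\tag{11}$$

We build a continuous family of trial trajectories and show that one of them satisfies (7). This follows the idea of covering relations (Zgliczyński & Gidea, 2004).

### B.1 ONE OSCILLATION AND ITS DECAY

For $J>0$, let $g_t^\circ,p_t^\circ,h_t^\circ,u_t^\circ$ be the scalar solution of the first three equations in (6) with $q=1$, $e=0$, zero initial buffers, and

$$g_0^\circ=J,\qquad g_{t+1}^\circ=g_t^\circ-u_t^\circ .$$

Put $H(J)=\lim_th_t^\circ$ and $k_c=(1+\sqrt\beta)^2$. Note that $1<k_c<2(1+\beta)$.

**Lemma 1** *There are a compact interval $\mathcal J\subset(0,\frac18]$ and $s_1>0$ such that $H$ takes different values at the endpoints of $\mathcal J$, and*

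$$\frac1{H(J)}<k_c<\frac{\exp(s_1)}{H(J)}<2(1+\beta)\qquad(J\in\mathcal J).\tag{12}$$

*Uniformly on $\mathcal J$, $h_t^\circ\to H$ and $u_t^\circ\to0$. Moreover, $(u_{t-1}^\circ,u_t^\circ)\neq0$ for all $t\ge1$.*

**Proof.** We omit the superscript. Summing $g_{t+1}^2=g_t^2-2g_tu_t+u_t^2$ and using (10) gives

$$\sum_{t\le T}\big((1-\sqrt\beta)h_t-1\big)u_t^2\le J^2 .$$

If $h_t\to\infty$, this forces $\sum Y_t<\infty$. But $h_t-h_{t-1}\le g_t^2/h_t\le2(Y_t+Y_{t-1})$, a contradiction. So $H^2=\sum g_t^2$ is finite, and $g_t,p_t\to0$. Since $g_1=J-1$, we have $H^2\ge J^2+(1-J)^2\ge\frac12$.

The step $(p_{t-1},g_t)\mapsto(p_t,g_{t+1})$ is multiplication by a matrix with determinant $\beta$ and trace $1+\beta-1/h_t$. These matrices are invertible, which proves the last claim.

Because $0<1/H<2$, the limiting matrix is a strict contraction in some norm, and so are all nearby complex matrices. Any finite number of steps is holomorphic in $J$ near a given positive value. Take enough steps that $(p,g)$ is tiny and $h$ is close to $H$. By induction, on a small complex neighborhood $(p,g)$ then decays geometrically and $h$ stays close to $H$. Thus convergence is locally uniform, and $H$ is real analytic on $(0,\infty)$.

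As $H(J)\ge J$, the function $H$ is not constant on any interval. For small $J$ we have $H\ge1-J>1/k_c$. Choose $s_1$ so that (12) holds at one such $J$, and take a short interval nearby with distinct endpoint values. ∎

Let $T_1=\lceil s_1/\ell\rceil$ and $k_t=q^{-t}/H(J)$. Given $t_0$ and numbers $y_t\in[-1,1]$, consider

$$a_{t+1}=(1+\beta-k_t)a_t-\beta a_{t-1}+\kappa y_tR_t\qquad(t_0\le t<T_1),\tag{13}$$

where $(a_{t-1},a_t)=R_t(\cos\phi_t,-\sin\phi_t)$ and $R_{t_0}>0$.

**Lemma 2** *There is $\kappa>0$, depending only on $\beta$, with the following property. Fix $t_0$ and a bounded range for $\phi_{t_0}$. For all small $\alpha$:*

*(a) $cR_t\le R_{t+1}\le CR_t$ and $R_t\le C(1-c)^{t-t_0}R_{t_0}$.*

*(b) The angle $\phi_{T_1}$ can be chosen continuously in $(\phi_{t_0},J,y)$. There is an integer $N$ such that, for all $\phi_{t_0}$ and $y$, we have $\phi_{T_1}<2\pi N-\pi$ at one endpoint of $\mathcal J$ and $\phi_{T_1}>2\pi N+\pi$ at the other.*

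**Proof.** Let $M(k)=\begin{pmatrix}0&1\\-\beta&1+\beta-k\end{pmatrix}$. By (12), all $k_t$ with $t\le T_1$ lie in a fixed compact subset of $(0,2(1+\beta))$. On this set $M(k)$ has spectral radius less than one.

Lift the action of $M(k)$ on angles by requiring $\Phi_k(0)=\pi/2$. Its rotation number $\omega(k)$ is continuous, and $\omega(1+\beta)=\pi/2$. The eigenvalues show that $\cos\omega(k)$ equals $(1+\beta-k)/(2\sqrt\beta)$ truncated to $[-1,1]$. Hence $\omega(k)<\pi$ for $k<k_c$, and $\omega(k)=\pi$ for $k\ge k_c$. Therefore

$$\Omega(J):=\int_0^{s_1}\omega\Big(\frac{\exp(s)}{H(J)}\Big)ds=\pi s_1-\int_{1/H(J)}^{k_c}\big(\pi-\omega(k)\big)\frac{dk}k$$

has endpoint values that differ by some $\Delta>0$.

Choose $m\ge32s_1/\Delta$ with $\|M(k)^m\|\le\frac14$ on the compact set. For small $\kappa$, the last term of (13) turns the vector by less than $\pi/2$. Adding this turn to $\Phi_{k_t}(\phi_t)$ defines $\phi_{t+1}$ continuously.

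For small $\kappa$ and $\alpha$, any $m$ consecutive steps are uniformly close to $m$ steps with a frozen $k$. They therefore at least halve $R$, and they advance $\phi$ by $m\omega(k)$ up to an error of $8$. With the invertibility of $M(k)$, this proves (a).

Summing over blocks gives $|\ell\phi_{T_1}-\Omega(J)|\le\Delta/3$ for small $\alpha$. The angles at the two endpoints are thus separated by $\Delta/(3\ell)>4\pi$, which proves (b). ∎

### B.2 PRESCRIBING A VELOCITY

Consider one node with previous buffers $(p,h)$ and previous velocity $u'$. An input $g$ produces the velocity $u\in(-1,1)$ exactly when

$$\beta p+g-u\big(\sqrt{q^2h^2+g^2}+e\big)=0.\tag{14}$$

The left side has slope at least $1-|u|$ in $g$. So there is a unique root, continuous in the data and strictly increasing in $u$. If $|u|\le\frac12$, then $g=O(h+e)$ by (9). If also $|u'|\le\frac12$, then $|g|\le2(h+e)$.

For $|u'|,|u|\le\frac12$, let $r(u',u)$ solve $\beta u'+r=u\sqrt{q^2+r^2}$. This function is smooth, uniformly in $q$. It satisfies $r(0,u)=qu/\sqrt{1-u^2}$ and $\nabla r(0,0)=(-\beta,q)$. At $g=hr(u',u)$ the left side of (14) equals $e(\beta u'-u)$. Hence

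$$g_t=h_{t-1}r(u_{t-1},u_t)+O\big(e(|u_{t-1}|+|u_t|)\big).\tag{15}$$

It follows that $h_t=h_{t-1}\sqrt{q^2+r^2}$ up to the same error. Consequently, for three consecutive velocities in $[-\frac12,\frac12]$,

$$g_{t+1}-g_t=h_t\Lambda(u_{t-1},u_t,u_{t+1})+O\big(e\max_{|s-t|\le1}|u_s|\big),\tag{16}$$

where

$$\Lambda(u',u,u'')=r(u,u'')-\frac{r(u',u)}{\sqrt{q^2+r(u',u)^2}},\qquad\nabla\Lambda(0)=(\beta/q,\,-1-\beta,\,q).$$

### B.3 TRIAL TRAJECTORIES

**Choice of constants.** We make the following choices in order.

1. Take $\zeta>0$ small in terms of $\beta$.
2. Take $t_0\ge2$ such that $\|(u^\circ_{t_0-1},u^\circ_{t_0})\|\le\zeta$ and $|h^\circ_{t_0}-H|\le\zeta$ on $\mathcal J$. Let $r_0>0$ be the minimum of this norm on $\mathcal J$.
3. For $q=1$, $e=0$ and zero buffers, let $C_0$ be a Lipschitz constant, in the maximum norm, of $(g_0,\dots,g_{t_0})\mapsto(u_0,\dots,u_{t_0},h_{t_0})$ near the inputs $g^\circ$. Take $\tau_1>0$ and $\tau_{t+1}=(C_0+2)\tau_t$. Make $\tau_1$ so small that perturbations of size $\tau_{t_0}$ stay in this neighborhood and $(C_0+t_0+1)\tau_{t_0}\le r_0/4$.
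4. Take $\theta>0$ small, and assume $e\le\theta^2$ and $\alpha\le\theta^8$. Put $T=\lceil\ell^{-1}\log(8\max_{\mathcal J}H/\theta)\rceil$.
5. Take $\delta_0\le\alpha^2/T$ small in terms of $\beta$ and $\alpha$. Finally, take $\delta$ much smaller than $\delta_0$, again in terms of $\beta$ and $\alpha$.

We write $o(1)$ for quantities that tend to zero uniformly as $\theta\to0$, with choices 1–3 fixed. The constants $c$, $C$ and those in $O(\cdot)$ do not depend on any of the five choices. Set

$$B=\min\Big\{\alpha^{3/4},\frac{\sqrt\alpha\,G}{(1-\beta)\nu}\Big\},\qquad\eta=B/\theta .$$

Then $T\eta^2=o(1)$. The hypotheses of Theorem 1 give $eB\le\delta_0$, and they give $e\le\theta^2$ if $c_\star\le(1-\beta)\theta^2$.

**Defects.** In a trial trajectory we prescribe the inputs $g_t$ and compute buffers and positions by (6). We compute $\xi_t$ by (8) and then truncate it. First we clip each entry to $[-\delta_0,\delta_0]$. Then we add the smallest multiple of $\mathbb 1$, in absolute value, that makes $|b_t+\bar\xi_t|\le B$.

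We always prescribe $b_{t+1}=b_t+\bar\xi_t$. Thus $|b_t|\le B$ and $\|\xi_t\|_\infty\le2\delta_0$, and the *defect*

$$E_t=g_{t+1}-g_t+Au_t-\xi_t$$

has entries summing to zero.

**One stage.** A trial trajectory consists of an initial step followed by infinitely many stages. Within a stage we number the steps $0,\dots,T$. Each stage starts with $\max_ih_{i,-1}\le\theta$. It has parameters $J\in\mathcal J$ and $y_t,z_t\in[-1,1]$ for $0\le t\le T$. Let $J'$ be the parameter $J$ of the next stage. Besides the mean $b_t$, we prescribe:

| Steps | First condition | Second condition |
|---|---|---|
| $0\le t\le t_0$ | $g_0^-=J$, and $g_t^-=g_t^\circ+\tau_ty_{t-1}$ for $t\ge1$ | $u_{3,t}=\tau_1z_t$ |
| $t_0<t<T_1$ | $u_t^-=a_t$ | $u_t^+=\sigma_tz_t$ |
| $T_1\le t<T$ | $u_t^-=\sigma_ty_t$ | $u_t^+=\sigma_tz_t$ |
| $t=T$ | $u_T^-=\frac12J'+\zeta y_T$ | $u_T^+=-\frac32J'+\zeta z_T$ |

Here $a_t$ solves (13) with $(a_{t_0-1},a_{t_0})=(u^-_{t_0-1},u^-_{t_0})$, and

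$$\sigma_t=R_t\quad(t_0\le t<T_1),\qquad\sigma_t=\max\big\{R_{T_1}\beta^{(t-T_1+1)/2},\ \zeta2^{t-T+1}\big\}\quad(T_1\le t<T).\tag{17}$$

After step $T$, the nodes $3,1,2$ are renamed $1,2,3$.

**The initial step.** Iteration zero follows the last row of the table, with zero buffers and its own two parameters. Here $g_i=eu_i/(1-|u_i|)$. Define $x_i^{(0)}$ by

$$f'(x_i^{(0)})+\frac\nu{\gamma_0}(x_i^{(0)}-x^\star)=\frac{(1-\beta)\nu}{\sqrt\alpha}g_i .$$

The table fixes $u$ up to a common shift, with $\max_iu_i-\min_iu_i=2J'+O(\zeta)\le\frac13$. The quantity $x_i^{(0)}-x^\star$ increases strictly with $u_i$ and has its sign. So exactly one shift gives $\bar x^{(0)}=x^\star$, and we choose it.

Then (1) holds at iteration zero, $|u_i|\le\frac13$, and $h_i=|g_i|\le e\le\theta$. Convexity gives $|x_i^{(0)}-x^\star|\le\gamma_0\epsilon/(\nu\sqrt\alpha)$. It follows that the initial mean satisfies $|b|\le\min\{\delta,B\}$.

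**Lemma 3** *Every stage is well defined, depends continuously on the parameters, and ends with $\max_ih_{i,T}\le\theta$. For $t_0\le t<T$,*

$$\|u_{t-1}\|+\|u_t\|=O(\sigma_t+\eta),\qquad\frac1{h_{i,t}}=k_t(1+O(\zeta))\ \ (i=1,2),\qquad\frac{h_{3,t}}{h_{1,t}}=o(1).\tag{18}$$

*Furthermore, $\sum_t\sigma_t=O(\zeta)$, $\sigma_{t+1}/\sigma_t\in[c,C]$ and $\sigma_{T-1}=\zeta$. The first term attains the maximum in (17) whenever $k_{t-1}\le10$.*

**Proof.** *Steps $t\le t_0$.* Equation (14) determines $g_{3,t}$, and $b_t$ and $g_t^-$ then determine the other inputs. Since $t_0$ is fixed, Section B.2 gives $g_{3,t},h_{3,t}=o(1)$. So nodes 1 and 2 receive the inputs $\pm g_t^-+o(1)$, and their values of $h$ are bounded away from zero. Therefore

$$u_{1,t}+u_{2,t}=o(1),\qquad|u_t^--u_t^\circ|\le C_0\tau_t+o(1),\qquad h_{i,t_0}=H+O(\zeta)\ \ (i=1,2),\tag{19}$$

where $\tau_0=0$. In particular, $(a_{t_0-1},a_{t_0})$ lies within $r_0/2$ of $(u^\circ_{t_0-1},u^\circ_{t_0})$. Thus $R_{t_0}\in[r_0/2,2\zeta]$, and $\phi_{t_0}$ has a continuous choice within a fixed bounded range. Lemma 2 applies. Also $|u_t^+|\le R_{t_0}$ for $t\le t_0$.

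*The envelope.* The bounds on the sum and ratios of $\sigma_t$ follow from Lemma 2(a) and (17). If $k_{t-1}\le10$, then $t\le C/\alpha$. The first term in (17) is then at least $\frac{r_0}2\exp(-C/\alpha)$, and the second is at most $2^{1+C/\alpha-T}$. Since $T\ge\log(1/\theta)/\alpha$, the first is larger. At $t=T-1$ the first term is $o(1)$, so $\sigma_{T-1}=\zeta$.

*Steps $t>t_0$.* For $i=1,2$ we have $h_{i,t}\ge q^{t-t_0}h_{i,t_0}\ge c\theta$. Prescribing $b_t$ amounts to prescribing $\sum_iD_{i,t}u_{i,t}=P_t$, where $P_t=O(B)$ by (9). The table fixes $u_t$ up to a common shift, and this sum increases strictly with the shift. It is at least $P_t$ when all velocities are at least $C\eta$, and at most $P_t$ when all are at most $-C\eta$. Hence a unique shift works, and it is continuous in the parameters.

The identity $\lambda_t^Tu_t=P_t/S_t=O(\eta)$ gives the first estimate in (18), and also $\|u_T\|_\infty\le\frac12$. By (15), $|g_{i,t}|\le C(h_{i,t-1}+e)(\sigma_t+\eta)$ for $t_0<t<T$. Since $\sum_t(\sigma_t+\eta)^2=O(\zeta^2)$, iterating the recursion for $h^2$ gives

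$$h_{i,t}=q^{t-t_0}h_{i,t_0}(1+O(\zeta))\quad(i=1,2),\qquad h_{3,t}=O(q^{t-t_0}h_{3,t_0}+e).$$

This proves the rest of (18). Finally, $h_{i,T-1}\le\theta/4$, so $h_{i,T}\le3h_{i,T-1}+2e\le\theta$. ∎

Lemma 3 gives $\sigma_t\ge\frac{r_0}2c^T$. We choose $\delta_0$ below $\zeta\theta$ times this bound. Then

$$e(\sigma_t+\eta)+\|\xi_t\|=O(\zeta\sigma_t).\tag{20}$$

### B.4 REMOVING THE DEFECTS

**Lemma 4** *For some choice of all the parameters, every defect vanishes.*

**Proof.** We attach a residual to each parameter. The residuals of $y_t$ and $z_t$ are

$$F_t^y=E_t^-,\qquad F_t^z=E_{3,t}\qquad(t<t_0\text{ or }t=T),$$

$$F_t^y=\frac12\Big(\frac{E_{1,t}}{h_{1,t}}-\frac{E_{2,t}}{h_{2,t}}\Big),\qquad F_t^z=E_{3,t}-\frac{h_{3,t}}{h_{1,t}}E_{1,t}\qquad(t_0\le t<T).$$

There is one exception: we add $a_{T_1}-u^-_{T_1}$ to $F^y_{T_1-1}$. The initial step is treated as a step $T$. The residual of $J$ is

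$$F^J=\phi_{T_1}-2\pi N+\arcsin(\sqrt\beta\,y_{T_1}).$$

If $F^J=0$, then $a_{T_1}=R_{T_1}\sqrt\beta\,y_{T_1}=u^-_{T_1}$, so the added term is zero. As $\mathbb 1^TE_t=0$, the vanishing of all residuals implies $E_t=0$ for all $t$.

By Lemma 2(b), $F^J$ has opposite signs at the endpoints of $\mathcal J$. We now check that $F_t^y$ has the sign of $y_t$ when $y_t=\pm1$, and likewise for $z_t$, whatever the other parameters are.

*Case $t<t_0$.* By (11) and (19),

$$|F_t^y-\tau_{t+1}y_t|\le(C_0+1)\tau_t+o(1),\qquad F_t^z=\tfrac23\tau_1z_t+o(1).$$

Both signs are correct. The formula for $F_t^z$ also holds at $t=t_0$, because $g_{3,t_0}$, $g_{3,t_0+1}$ and $h_{3,t_0}$ are $o(1)$.

*Case $t_0\le t\le T-2$.* Write $\Lambda_i=\Lambda(u_{i,t-1},u_{i,t},u_{i,t+1})$. By (16) and (20),

$$E_{i,t}=h_{i,t}\Lambda_i+(Au_t)_i+O(\zeta\sigma_t).$$

The arguments of $\Lambda$ are $O(\zeta)$, and they differ between nodes by $O(\sigma_t)$. In this region $\nabla\Lambda=(\beta,-1-\beta,1)+O(\zeta)$. The mean value theorem, (11) and (18) give

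$$F_t^y=u^-_{t+1}+(k_t-1-\beta)u_t^-+\beta u^-_{t-1}+O(\zeta k_t\sigma_t),\qquad F_t^z=\tfrac23u_t^++O(\zeta\sigma_t).\tag{21}$$

For $t=T_1-1$, the term $u^-_{t+1}$ is replaced by $a_{T_1}$. The second formula settles $z_t$ for $t>t_0$. For $t<T_1$, recursion (13) gives $F_t^y=(\kappa y_t+O(\zeta))R_t$, as required.

Now let $t\ge T_1$ and $y_t=\pm1$. By (17), $|u^-_{t-1}|\le\sigma_t/\sqrt\beta$ and $|u^-_{t+1}|\le2\sigma_t$. If $k_t\le10$, Lemma 3 improves the latter to $|u^-_{t+1}|\le\sqrt\beta\sigma_t$. Hence

$$\frac{y_tF_t^y}{\sigma_t}\ge\begin{cases}k_t-k_c-O(\zeta)&\text{if }k_t\le10,\\k_t-5-O(\zeta k_t)&\text{if }k_t>10.\end{cases}$$

Both expressions are positive, since $k_t\ge k_c+c$ by (12).

*Case $t=T-1$.* Here $g_{T-1},g_T=O(\theta)$ and $\sigma_t=\zeta$. So $h_{1,t}F_t^y=\zeta y_t+O(\zeta^2)+o(1)$ and $F_t^z=\frac23\zeta z_t+o(1)$.

*Case $t=T$.* In the current labels, the first input of the next stage is $(-J',0,J')+o(1)$. Thus $F_T^y=\zeta y_T+o(1)$ and $F_T^z=\frac23\zeta z_T+o(1)$.

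Each residual is a continuous function of finitely many parameters. By the Poincaré–Miranda theorem, any finite set of residuals has a common zero: vary their own parameters and fix all others. The product of all parameter intervals is compact, so all residuals have a common zero. ∎

### B.5 PROOF OF THEOREM 1

**Displacement in one stage.** For any trial trajectory, (19) gives $\sum_{t\le t_0}|\bar u_t|=O(\zeta)$. For $t_0<t<T$, (9) gives $\bar u_t=P_t/S_t+O(\sigma_t)$.

At $t=T$, substitute (15) into $\sum_ig_{i,T}=3b_T$ and divide by $h_{1,T-1}\ge c\theta$. By (18),

$$\frac{u_{1,T}}{\sqrt{1-u_{1,T}^2}}+\frac{u_{2,T}}{\sqrt{1-u_{2,T}^2}}=O(\zeta).$$

The function $u/\sqrt{1-u^2}$ is odd and has slope at least one. Hence $u_{1,T}+u_{2,T}=O(\zeta)$, and $\bar u_T=-J'/2+O(\zeta)$.

Let $b$ be the mean input at the first step of the stage. The means start within $\delta_0$ of zero and change by at most $2\delta_0$ per step. So $P_t=3b/(1-\beta)+O(\alpha^2)$ throughout the stage. By (18), $\sum_{t_0<t<T}1/S_t$ lies between $c/(\theta\alpha)$ and $C/(\theta\alpha)$. For small $\zeta$ we conclude that

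$$-\sum_{t=0}^T\bar u_t=K_1-K_2\frac b{\theta\alpha}\qquad\text{for some }K_1,K_2\in[c,C].\tag{22}$$

**The truncation is never active.** Take the trajectory of Lemma 4. Until the first truncation of $\xi_t$, it is a run of DAG-Adam. Put $\psi(x)=\sqrt\alpha f'(x)/((1-\beta)\nu)$.

Since $f'$ is nondecreasing and $g_t=O(1)$, equation (1) gives $|x_i^{(t)}-x_j^{(t)}|=O(\gamma_t/\sqrt\alpha)$. Each step also has length $O(\gamma_t/\sqrt\alpha)$. It follows that:

- the untruncated $\xi_t$ is $O(\delta)$, so its entries are not clipped;
- $b_t=\psi(\bar x^{(t)})+O(\delta)$;
- $\psi(\bar x^{(t)})$ changes by $O(\delta T)$ within a stage.

Let $X_j$ and $\gamma_{(j)}$ be the average model and the learning rate at the start of stage $j$. Replacing $\gamma_t$ by $\gamma_{(j)}$ within the stage and $b$ by $\psi(X_j)$ changes (22) by $O(\delta T^2+\delta/(\theta\alpha))$. This is absorbed in $K_1$. So each completed stage satisfies

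$$X_{j+1}-X_j=\frac{(1-\beta)\gamma_{(j)}}{\sqrt\alpha}\Big(K_1-K_2\frac{\psi(X_j)}{\theta\alpha}\Big),\qquad K_1,K_2\in[c,C].$$

Hence there are $0<c_1<C_1$, depending only on $\beta$, such that

$$\psi(X_j)\le c_1\theta\alpha\ \Rightarrow\ X_{j+1}\ge X_j+c\gamma_{(j)},\qquad\psi(X_j)\ge C_1\theta\alpha\ \Rightarrow\ X_{j+1}\le X_j.\tag{23}$$

The function $\psi$ is nondecreasing and $\psi(X_1)=O(\delta)$. By induction, $|\psi(\bar x^{(t)})|\le C_1\theta\alpha+O(\delta T)$. The untruncated value of $|b_{t+1}|$ is therefore below $\alpha^{3/4}$. It is also at most $\sqrt\alpha G/((1-\beta)\nu)$, because $b_{t+1}$ is an average of values of $\psi$. So no first truncation occurs, and the whole trajectory is a run of DAG-Adam. The same bounds give $|f'(x_i^{(t)})|\le\nu$.

**The limit.** Suppose that $\psi(X_j)\le c_1\theta\alpha$ for all $j$. Since $\gamma_t$ is nonincreasing and not summable, $\sum_j\gamma_{(j)}=\infty$. Then (23) gives $\bar x^{(t)}\to+\infty$.

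Otherwise $\psi(X_j)>c_1\theta\alpha$ for some $j$. By (23), from then on

$$\psi(\bar x^{(t)})\ge c_1\theta\alpha-O(\delta T)\ge\tfrac12c_1\theta\alpha .$$

This means $f'(\bar x^{(t)})\ge\frac12c_1\theta(1-\beta)\nu\sqrt\alpha$. The number $\theta$ depends only on $\beta$. The theorem follows with $c_\star=(1-\beta)\min\{\theta^2,c_1\theta/2\}$ and $\beta_\star=1-\theta^8$. ∎

### B.6 PROOFS OF PROPOSITIONS 1 AND 2

**Proposition 1.** Part (a) follows from (4) and $\sum_ix_i^2\ge3\bar x^2$.

For (b), take the run from (a) and put $c_i=\hat g_i^{(0)}$. Then $|c_i|\le\epsilon/\sqrt\alpha$ and $\sum_ic_i=3\mu\bar x^{(0)}=0$. For the tilted losses, the sequence $x^{(t)}-x^{(0)}$ has the same augmented gradients and the same average. It is therefore a run from zero that satisfies (5).

In (c) we have $L=G$, and the hypotheses of Theorem 1 hold. The first alternative in (4) is impossible because $G<c_\star\nu\sqrt\alpha$. ∎

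**Proposition 2.** For $(c_1,c_2,c_3)=(G,-G,0)$, the point $x_i=-\gamma c_i/(\gamma\mu+\nu)$ is a fixed point. Hence $\mathcal E\ge2\gamma^2G^2/(\gamma\mu+\nu)^2$. If $\nu\le\epsilon/\delta$, this is at least $\delta^2\gamma^2G^2/(2\epsilon^2)$.

If $\nu>\epsilon/\delta$, it is at least $\gamma^2G^2/(2\nu^2)$, and (5) applies as well. The geometric mean of these two bounds exceeds $c_\star\sqrt\alpha\,\gamma G/\mu$. ∎

## C CONVERGENCE ANALYSIS

Here $\gamma$ is constant, $e\le1/(1-\beta)$, and $c,C$ depend only on $\beta$ and $W$. We write $A^\dagger$ for the pseudoinverse of $A$. By (8), (9) and A.1, $\xi_t=O(\gamma)$. In this appendix, $O(\gamma)$ may hide anything except $\gamma$, $t$ and the initialization.

**Proof idea.** We first confine the rescaled state to a compact set. As $\gamma\to0$, long runs then yield stationary solutions of (7) with $\xi=0$. Such solutions move downhill whenever $|b|$ exceeds a constant times $\alpha$. Our energy function is a momentum analogue of the one in Loh et al. (2026). The logarithmic estimate in Lemma 6 is standard (Défossez et al., 2022).

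**Lemma 5** *For small $\gamma$, the state $(g_t,p_t,h_t)$ eventually remains in a compact set that is independent of $\gamma$ and of the initialization.*

**Proof.** Put $Z_t=h_t^2/D_t\ge D_t-2e$ and $c_0=(1-\sqrt\beta)/4$. By (9) and (10),

$$Z_t-qZ_{t-1}\le g_t^2/D_t\le2(Y_t+Y_{t-1}).$$

Define

$$V_t=\tfrac12g_{t+1}^TA^\dagger g_{t+1}+\mathbb 1^T\big(\tfrac12Y_t+c_0qZ_t\big).$$

Expand the quadratic term using (7), $A^\dagger Au=u-\bar u\mathbb 1$ and $\|A\|\le2$. Together with (10), this gives

$$V_t-V_{t-1}\le-c_0(1-q)\mathbb 1^TZ_t+nb_t\bar u_t+\|u_t\|^2+O(\gamma)(1+S_t).\tag{24}$$

The last term is absent when $\xi_t=0$.

The velocities are bounded by (9), and $b_t$ is bounded by A.3. Also $V_t\le C(1+S_t)^2$ for small $\gamma$. So there is $M$, independent of $\gamma$ and the initialization, such that $V_t>M$ implies $V_t\le V_{t-1}-1$. Hence $V_t\le M$ eventually. This bounds $h_t$, and (9) then bounds $g_t$ and $p_t$. ∎

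**Lemma 6** *Let $(g_t,p_t,h_t)_{t\in\mathbb Z}$ be a bounded stationary process that satisfies the buffer recursions in (6) and equation (7) with $\xi=0$. Suppose $b_t=b$ is deterministic, and put $\mathcal D=b\,\mathbb E\bar u_t$. Then*

$$\mathcal D\ge c\alpha|b|-C\alpha^2 .$$

*If $n=2$, $\alpha\le c$ and $b\neq0$, then $\mathcal D>0$.*

**Proof.** *Size of the buffers.* Entrywise,

$$\frac{g_t^2}{D_t^2}\le\frac{g_t^2}{h_t^2+e^2}\le\log\frac{h_t^2+e^2}{q^2(h_{t-1}^2+e^2)}.$$

By stationarity, $\mathbb E[g_t^2/D_t^2]\le2\alpha$. Since $|u_t|\le\sqrt\beta|u_{t-1}|+|g_t|/D_t$, we get $\mathbb E\|u_t\|^2\le C\alpha$. Taking expectations in (24) now gives

$$|b|\le\mathbb ES_t\le C\big(1+\max\{\mathcal D,0\}/\alpha\big).\tag{25}$$

*Mean velocity.* Boundedness and (9) give $P_t=nb/(1-\beta)$. By (7) and (9),

$$\bar u_t=P_t/S_t+\lambda_t^TA^\dagger(g_{t+1}-g_t).$$

Stationarity therefore implies

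$$\mathbb E\bar u_t=\frac{nb}{1-\beta}\,\mathbb E\frac1{S_t}-\mathcal R,\qquad\mathcal R=\mathbb E\big[(\lambda_t-\lambda_{t-1})^TA^\dagger g_t\big].\tag{26}$$

We have $S_t(\lambda_t-\lambda_{t-1})=(D_t-qD_{t-1})-(S_t-qS_{t-1})\lambda_{t-1}$, and $D_t\ge qD_{t-1}$. So $\|\lambda_t-\lambda_{t-1}\|_1\le2(S_t-qS_{t-1})/S_t$. As $\|g_t\|_1\le S_t$, it follows that $|\mathcal R|\le C\alpha\,\mathbb ES_t$.

If $\mathcal D>\alpha$, then (25) gives $\mathcal D\ge c\alpha|b|$. Otherwise $\mathbb ES_t\le C$, and (26) with Jensen's inequality gives $\mathcal D\ge cb^2-C\alpha|b|$. This is at least $\alpha|b|-C\alpha^2$ after enlarging $C$, which proves the first claim.

*Two nodes.* Write $g_t=(b+g_t^-,\,b-g_t^-)$, $\chi_t=h_{1,t}-h_{2,t}$ and $\Sigma_t=h_{1,t}+h_{2,t}\ge2|b|>0$. Each $h_{i,t}$ is a weighted Euclidean norm of past inputs, so the triangle inequality gives $|\chi_t|\le2|b|/\sqrt\alpha$. From $\chi_t\Sigma_t=q^2\chi_{t-1}\Sigma_{t-1}+4bg_t^-$ we obtain

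$$\frac{\chi_t}{S_t}-\frac{\chi_{t-1}}{S_{t-1}}=\frac{4bg_t^-}{S_t\Sigma_t}-\frac{q\chi_{t-1}}{S_t}\Big(1-\frac{q\Sigma_{t-1}}{\Sigma_t}\Big)-q\chi_{t-1}\Big(\frac1{qS_{t-1}}-\frac1{S_t}\Big).$$

Up to a constant factor, $\mathcal R$ is the expectation of $g_t^-$ times the left side. Both parentheses on the right are nonnegative. We use three estimates:

- $|g_t^-|\le\Sigma_t\le S_t$, and $|g_t^-|\le S_{t-1}+C$ by (7);
- $\mathbb E[|g_t^-|/S_t]\le C\sqrt\alpha$, by the first step of this proof;
- $\mathbb E[1-qX_{t-1}/X_t]\le\mathbb E\log\frac{X_t}{qX_{t-1}}\le\alpha$ for $X=S$ and for $X=\Sigma$.

They give $|\mathcal R|\le C|b|\sqrt\alpha\,(1+\mathbb E[1/S_t])$. If $\mathcal D\le0$, then (25) gives $\mathbb E[1/S_t]\ge c$. Equation (26) then yields $\mathcal D\ge b^2(1-C\sqrt\alpha)\,\mathbb E[1/S_t]>0$, a contradiction. ∎

**Proof of Theorem 2.** By Lemma 5, A.2, A.3 and (1), eventually $\|x_i^{(t)}-\bar x^{(t)}\|=O(\gamma)$. Collect the $d$ coordinates of $b_t$ and $\bar u_t$ into vectors. Then

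$$\nabla f(\bar x^{(t)})=\frac{(1-\beta)\nu}{\sqrt\alpha}b_t+O(\gamma).\tag{27}$$

Smoothness and (6) give

$$f(\bar x^{(t+1)})\le f(\bar x^{(t)})-\frac{(1-\beta)^2\nu\gamma}{\alpha}\langle b_t,\bar u_t\rangle+O(\gamma^2).$$

Since $f$ is bounded below, $\limsup_T\frac1T\sum_{t<T}\langle b_t,\bar u_t\rangle\le O(\gamma)$.

Choose learning rates tending to zero, with runs and horizons that approach the value $\mathcal B$. Take the horizons so long that the initial segments excluded by Lemma 5 are negligible and the last bound holds up to a vanishing error. A subsequence of the empirical distributions of $(g_t,p_t,h_t)$, over all coordinates, converges weakly to a compactly supported probability measure.

The update with $\xi=0$ is continuous because $e>0$, and the true update differs from it by $O(\gamma)$. As in the Krylov–Bogolyubov argument, the limit measure is therefore invariant under the update with $\xi=0$. Under this measure,

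$$\mathbb E\langle b,\bar u\rangle\le0,\qquad\mathcal B=\frac{(1-\beta)\nu}{\sqrt\alpha}\,\mathbb E\|b\|_1 .$$

That update conserves $b$. So for almost every $b$, the conditional measure is also invariant and defines a bounded stationary process. Applying Lemma 6 to each coordinate gives

$$0\ge c\alpha\,\mathbb E\|b\|_1-Cd\alpha^2 .$$

Hence $\mathcal B\le Cd\nu\sqrt\alpha$. If $n=2$ and $\alpha$ is small, the second claim of Lemma 6 forces $b=0$ almost surely, and so $\mathcal B=0$. ∎
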